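\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}[1]{\mathcal{B}_1(#1)}
\DeclareMathOperator{\val}{val}

\title{Edge-dominance games without triangles or unbalanced small cycles:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the edge-dominance game of Arthaud, Orzech and Rinard, two players walk
simultaneously on a finite connected oriented graph, and each scores by standing
at a parent of the other. Their main theorem describes the winning positions when
the graph has no triangle and no unbalanced cycle of length $4$ or $5$. We give a
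short, self-contained characterization under the same hypotheses, for every
initial position and every discount factor in $]0;1[$. Instead of using the
block-cut tree, we repeatedly delete leaves that are sinks, and show that a player
loses exactly when the opponent can intercept their walk to the remaining
vertices. The proof also corrects the original statement. All the positions listed
there are winning, but the list leaves out adjacent positions and one family of
positions caused by odd cycles. That family yields counterexamples of arbitrarily
large girth.
\end{abstract}

\section{Introduction}
Two players, $x$ and $y$, each occupy a vertex of a finite connected oriented
graph $G$. In every round they decide simultaneously whether to stay or to cross
an edge, in either direction. A player who stands at a parent of the opponent's
vertex collects one unit from the opponent, and payoffs are discounted by a factor
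$\delta \in \left]0;1\right[$. Arthaud, Orzech and Rinard~\cite{AOR24} introduced
this game as a model of positional advantage. Their main result
\cite[Theorem~5.5]{AOR24} addresses its basic question: from which initial
positions can a player secure a strictly positive expected payoff?

\subsection{Results and techniques}
\paragraph{Main result}
As in~\cite{AOR24}, we exclude triangles and \emph{unbalanced small cycles}. These
are the cycles of length $4$ or $5$ made of two directed paths with a common start
and a common end. Say that a vertex \emph{hangs from} $m$ if it is $m$ itself, or
if it lies in a component of $G-m$ that forms, together with $m$, a tree directed
away from $m$.

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Suppose $G$ has no triangle and no unbalanced small cycle. Player~$y$ has a
winning strategy if and only if $x$ hangs from some vertex $m$, and $y$ needs no
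more steps to reach a parent of $m$ than $x$ needs to reach $m$. In that case $m$
can be taken halfway between the players, rounding towards $x$.
\end{thm}

The proof rests on one construction. Delete leaves that are sinks for as long as
possible, and call what remains the \emph{core}. A player in the core who is not
already at a child of the opponent can avoid paying forever
(Lemma~\ref{lmm:core}). Outside the core there are only outgoing trees, in which a
player who stands above the other wins by tossing a coin
(Lemma~\ref{lmm:pursuit}). So $x$ should walk straight to the core, and the only
question is whether $y$ can intercept that walk. The earliest possible
interception turns out to be at the midpoint.

\paragraph{A correction}
Theorem~5.5 of~\cite{AOR24} cannot be proved as printed, because its ``only if''
direction is false. It requires the parent of $m$ to lie on a shortest path
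between the players. When their distance is even, however, $y$ has one step to
spare, and may use it to go round the other side of an odd cycle
(Proposition~\ref{prop:counter}). The printed list also omits the positions in
which $y$ starts at a parent of $x$, although the proof in~\cite{AOR24} does show
that these are winning. Corollary~\ref{cor:list} proves that nothing else is
missing and that every listed position is winning. In particular, the printed
equivalence holds at every odd distance of at least $3$, and for all non-adjacent
positions when $G$ is also bipartite.

\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:core} treats the core
and Section~\ref{sec:trees} the trees attached to it. Section~\ref{sec:main}
derives the characterization, and Section~\ref{sec:counter} gives the
counterexamples.

\subsection{Related work}
\paragraph{Edge-dominance games}
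The only earlier argument we know is that of~\cite{AOR24}, whose arXiv numbering
we follow. It solves the directed $3$-path (Lemma~2.5) and then all trees
(Theorem~3.2), defines a thinned block-cut tree, and locates the cut vertices on
shortest paths (Lemma~5.3). Its Appendix~B shows that nontrivial biconnected
components are safe, with the opponent inside and then outside the component. It
ends with cases according to the parity of the distance and the type of the
midpoint.

We keep two ideas from that argument: a blocked retreat closes an unbalanced small
cycle, and a pursuer in a tree should randomize between waiting and advancing. The
savings come from the core and from the earliest interception. The core covers
biconnected components and upwards edges in one lemma, wherever the opponent is.
The earliest interception removes the cases on parity and on the midpoint. Neither
a block decomposition nor a separate characterization for trees is needed.

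\paragraph{Pursuit-evasion games}
Solving a pursuit game by deleting vertices one at a time goes back to the
description of cop-win graphs by Quilliot~\cite{Qui78} and by Nowakowski and
Winkler~\cite{NW83}. Aigner and Fromme~\cite{AF84} used girth and minimum degree
to guarantee the robber a free neighbor. The closest precedent for our pruning is
due to Huggan and Nowakowski~\cite[Theorems~2.4 and~2.6]{HN20}. In their game, on
undirected graphs, the evader survives one cop by staying in a $2$-core and is
caught on a tree. Our core is an oriented analogue of the $2$-core, in which
leaves that are sources are kept. Random guessing by a pursuer who moves
simultaneously with the evader appears in Konstantinidis and Kehagias~\cite{KK16}.

\paragraph{Stochastic games}
The one external result that we use is \textsc{Shapley}'s theorem~\cite{Sha53} on
the existence of a value and of optimal strategies. It is stated in the next
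section.

\section{Preliminaries}\label{sec:prelim}
Throughout, $G=(V,E)$ is an orientation of a finite connected simple graph and
$\delta \in \left]0;1\right[$. If $u \to v$ is an edge, then $u$ is a
\textbf{parent} of $v$ and $v$ is a \textbf{child} of $u$. The notation $u - v$
stands for an edge of unspecified direction. Neighbors, components, cycles, paths
and the distance $d$ refer to the underlying undirected graph, unless we say
``directed''. The set $\ball{v}$ consists of $v$ and its neighbors. A rooted tree
is \textbf{outgoing} if all its edges point away from the root.

\begin{defi}
A cycle is \textbf{unbalanced} if, going once around it, the forward edges form
one nonempty run and the backward edges form another. It is \textbf{small} if its
length is $4$ or $5$.
\end{defi}

The unbalanced small cycles are thus $C^4_{2,2}$, $C^4_{3,1}$, $C^5_{3,2}$ and
$C^5_{4,1}$ in the notation of~\cite{AOR24}. \emph{In
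Sections~\ref{sec:core}--\ref{sec:main}, $G$ contains no triangle and no
unbalanced small cycle.}

The players start at $x_0$ and $y_0$. After round $t$ they simultaneously choose
$x_{t+1} \in \ball{x_t}$ and $y_{t+1} \in \ball{y_t}$, possibly at random. A
player \textbf{dominates} the opponent when standing at a parent of the opponent's
vertex. Let $\rho_t$ be $1$ if $y$ dominates in round $t$, $-1$ if $x$ does, and
$0$ otherwise. Player~$y$ receives from $x$ the payoff
\[
	(1-\delta)\, \E \sum_{t \geq 0} \delta^t \rho_t .
\]

\textsc{Shapley}'s theorem (\cite{Sha53}; see also~\cite[Chapter~3]{FV97}) states
that a discounted two-player zero-sum stochastic game with finitely many states
and actions has a value. Moreover, each player has a memoryless strategy that
guarantees the value from every state against all strategies, including
history-dependent ones. We may therefore use strategies with memory to bound the
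value of the memoryless game of~\cite{AOR24}.

\begin{defi}
We write $\val(u,v)$ for the value to a player at $u$ whose opponent is at $v$.
Player~$y$ \textbf{wins} if $\val(y_0,x_0)>0$.
\end{defi}

By symmetry $\val(u,v)=-\val(v,u)$, so $\val(u,u)=0$. Suppose that $x$ plays
optimally, while $y$ follows any strategy up to a stopping time $\tau$ and then
plays optimally. Since $y$ earns at most the value,
\begin{equation}\label{eq:stop}
	\val(y_0,x_0) \;\geq\;
	\E\Big[ (1-\delta) \sum_{t<\tau} \delta^t \rho_t
	+ \delta^{\tau} \val(y_\tau,x_\tau) \Big],
\end{equation}
where the last term is $0$ if $\tau=\infty$.

\section{The core}\label{sec:core}
We first separate the part of the graph where a player is safe from the part where
a player can be cornered.

\begin{defi}
A \textbf{sink leaf} is a vertex with exactly one parent and no child. Starting
from $G$, delete sink leaves of the current graph one at a time, in any order,
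until none is left. The set $K$ of remaining vertices is the \textbf{core}, and
the deleted vertices are \textbf{pendant}.
\end{defi}

A vertex is deleted only after all its children, and no sink leaf remains. Read
backwards, the process builds $G$ from the core by attaching one new child at a
time. These remarks give the following two properties.
\begin{itemize}
	\item[(P1)] If $u \in K$ has a parent $m$, then $m \in K$, and $u$ has a
	neighbor in $K$ other than $m$.
	\item[(P2)] A pendant vertex $v$ has exactly one parent. Together with its
	descendants it induces an outgoing tree $T_v$ of pendant vertices. The edge
	into $v$ is the only edge between $T_v$ and the rest of $G$.
\end{itemize}

The next lemma is the only place where we use the hypothesis on cycles directly.

\begin{lmm}\label{lmm:core}
A player who starts in $K$ and is not dominated in round $0$ has a strategy under
which they are never dominated.
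\end{lmm}
\begin{proof}
Let the player be at $u \in K$ and the opponent at $v$, which is not a parent of
$u$. It suffices to find $z \in K \cap \ball{u}$ with no parent in $\ball{v}$,
since moving to $z$ preserves the hypothesis. If $u$ has no parent in $\ball{v}$,
take $z=u$. Otherwise $u$ has a parent $m$ adjacent to $v$.

If $m \to v$, take $z=m$, which is in $K$ by (P1). A parent of $m$ in $\ball{v}$
would form a triangle with $m$ and $v$.

If $v \to m$, let $z \neq m$ be a neighbor of $u$ in $K$, given by (P1). Suppose
$z$ has a parent $p \in \ball{v}$. As $G$ is oriented and has no triangle,
$u \notin \ball{v}$ and $p \neq m$. In particular $z \neq v$ and $p \neq u$. So,
according to whether $p=v$ or not,
\[
	v \to m \to u - z \leftarrow v
	\qquad\text{or}\qquad
	v \to m \to u - z \leftarrow p - v
\]
is a small cycle. Each edge of unspecified direction lies between the forward run
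and the backward edge, so it extends one of them. The cycle is therefore
unbalanced, a contradiction.
\end{proof}

\section{Pendant trees}\label{sec:trees}
A player outside the core has only one route to it.

\begin{defi}
The \textbf{escape path} of a vertex $v$ is the path
$v=a_0 \leftarrow a_1 \leftarrow \cdots \leftarrow a_h$ obtained by following
parents until the first vertex of $K$; here $h=0$ if $v \in K$. We say that $v$
\textbf{hangs from} $m$ if $v=m$, or if $m$ and the component $C$ of $G-m$
containing $v$ together induce an outgoing tree rooted at $m$.
\end{defi}

\begin{lmm}\label{lmm:hang}
The vertices from which $v$ hangs are exactly $a_0,\ldots,a_h$, and $d(v,a_t)=t$.
\end{lmm}
\begin{proof}
For $t \geq 1$, (P2) applied to $a_{t-1}$ shows that $v$ hangs from $a_t$ and that
$d(v,a_t)=t$. Conversely, let $v$ hang from $m \neq v$. A deepest vertex of
$C \cap K$ would have a parent and no other neighbor in $K$, contrary to (P1).
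Hence all of $C$ is pendant, and the escape path reaches $m$.
\end{proof}

We next show that a player whose route is blocked from above loses.

\begin{defi}
A position is a \textbf{pursuit of length $j \geq 1$} if there is a directed path
$u_0 \to u_1 \to \cdots \to u_j$ with $y$ at $u_0$, $x$ at $u_j$, and $u_i$
pendant for all $i \geq 2$.
\end{defi}

\begin{lmm}\label{lmm:pursuit}
Player~$y$ wins from every pursuit.
\end{lmm}
\begin{proof}
Let $j=1$, so that $\rho_0=1$. If $u_0 \in K$, then $y$ need never be dominated,
by Lemma~\ref{lmm:core}. If $u_0$ is pendant, $y$ waits there until $x$ arrives,
if ever, at which point the value is $0$. Until then $x$ is inside $T_{u_0}$ and
cannot dominate. In both cases \eqref{eq:stop} gives a value of at least
$1-\delta$.

As long as the position is a pursuit of length $j \geq 2$, let $y$ toss a fair
coin in each round to choose between staying at $u_0$ and advancing to $u_1$. By
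(P2), $x$ can only stay, move to $u_{j-1}$, or move to a pendant child. So the
next position is again a pursuit, unless $j=2$ and the players meet at $u_1$. Let
$\tau$ be the first time at which they meet or the pursuit has length $1$. Before
$\tau$, player~$y$ is not dominated. Every advance after the first takes $y$ to a
pendant child, so there are at most $|V|$ advances, and $\tau$ is almost surely
finite.

Whenever advancing would produce a meeting, staying would produce a pursuit of
length $1$. The toss is independent of the past and of $x$'s simultaneous move, so
the second ending is at least as likely as the first. Thus
$\val(y_\tau,x_\tau) \geq 1-\delta$ with probability at least $1/2$, and
$\val(y_\tau,x_\tau)=0$ otherwise. By \eqref{eq:stop}, $y$ wins.
\end{proof}

\section{Graphs with no triangles or unbalanced small cycles}\label{sec:main}
It remains to decide whether $x$ can reach the core in time.

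\begin{thm}\label{thm:main}
Let $G$ be a finite connected oriented graph with no triangle and no unbalanced
small cycle, and let $\delta \in \left]0;1\right[$. For every initial position
$(x_0,y_0)$, the following are equivalent.
\begin{itemize}
	\item[(a)] Player~$y$ wins.
	\item[(b)] The vertex $x_0$ hangs from a vertex $m$ that has a parent $p$
	with $d(y_0,p) \leq d(x_0,m)$.
	\item[(c)] Condition (b) holds for a vertex $m$ that lies on every path from
	$x_0$ to $y_0$ and satisfies $d(x_0,m)=\lfloor d(x_0,y_0)/2 \rfloor$.
\end{itemize}
\end{thm}
\begin{proof}
Let $a_0,\ldots,a_h$ be the escape path of $x_0$. By Lemma~\ref{lmm:hang}, (b)
says that some $a_t$ has a parent within distance $t$ of $y_0$. If (b) fails, $x$
walks along the escape path without being dominated in rounds $0,\ldots,h$, and
then applies Lemma~\ref{lmm:core}. So (a) implies (b), and clearly (c) implies
(b).

Now assume (b); we prove (a) and (c). Choose the least $t$ such that $m=a_t$ has a
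parent $p$ with $d(y_0,p) \leq t$. If $t=0$, then $y_0 \to x_0$, so (c) holds and
Lemma~\ref{lmm:pursuit} gives (a). Let $t \geq 1$ and $T=T_{a_{t-1}}$. Since $m$
is a parent of $a_{t-1}$ and a neighbor of $p$, the choice of $t$ gives
\[
	t \leq d(y_0,m) \leq t+1 .
\]
A shortest path $P$ from $y_0$ to $p$ has length at most $t$ and ends at
$p \neq m$, so it avoids $m$. The only edge between $T$ and the rest of $G$ is
$m \to a_{t-1}$. Hence $p \notin T$, and $P$ avoids $T$ as well. In particular $m$
separates $x_0$ from $y_0$, and $d(x_0,y_0)=t+d(y_0,m) \in \{2t,2t+1\}$. This
proves (c).

Let $y$ walk along $P$ and wait at $p$ until round $t$. Before that round $x$ is
still in $T$, so the players are not adjacent. In round $t$, player~$x$ is at $m$
or in $T$, so the position is a pursuit. Lemma~\ref{lmm:pursuit} and
\eqref{eq:stop} give (a).
\end{proof}

Exchanging the players gives the positions of negative value, and all remaining
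positions have value $0$. For comparison with~\cite{AOR24}, we spell out (c) in
terms of shortest paths.

\begin{cor}\label{cor:list}
Under the hypotheses of Theorem~\ref{thm:main}, let
$k=\lfloor d(x_0,y_0)/2 \rfloor$. If $k=0$, player~$y$ wins if and only if
$y_0 \to x_0$. If $k \geq 1$, player~$y$ wins if and only if $x_0$ hangs from a
cut vertex $m$ separating $x_0$ from $y_0$, with $d(x_0,m)=k$, and one of the
following holds:
\begin{enumerate}
	\item $d(x_0,y_0)=2k$, and some shortest path has the form
	$x_0 - \cdots - l \leftarrow m \leftarrow r - \cdots - y_0$;
	\item $d(x_0,y_0)=2k+1$, and some shortest path has the form
	$x_0 - \cdots - l \leftarrow m \leftarrow m_2 - r - \cdots - y_0$;
	\item $d(x_0,y_0)=2k$, and $m$ has a parent $p$ with $d(y_0,p)=d(y_0,m)$.
\end{enumerate}
\end{cor}
\begin{proof}
For $k=0$ this is (c) with $m=x_0$. For $k \geq 1$, condition (c) asks for such a
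cut vertex $m$ with a parent $p$ satisfying $d(y_0,p) \leq k$. Here $d(y_0,m)$ is
$k$ if $d(x_0,y_0)$ is even and $k+1$ if it is odd. So the parents that qualify
are those with $d(y_0,p)=d(y_0,m)-1$, which give cases 1 and 2, and, at even
distance only, those with $d(y_0,p)=d(y_0,m)$.
\end{proof}

Cases 1 and 2 are the two cases of~\cite[Theorem~5.5]{AOR24}, where $m$ is called
$m_1$ in case 2. That theorem asks that the branch of the thinned block-cut tree
at $m$ containing $x_0$ have no nontrivial biconnected component and no upwards
edge. As in the proof given there, the branch includes the edges joining it to
$m$. The condition then says that the branch has no cycle and no edge pointing
towards $m$, which is to say that $x_0$ hangs from $m$. Case 3 is the addition. It
needs two adjacent vertices at equal distance from $y_0$, so it never occurs in a
bipartite graph.

\section{Constructions with an odd cycle}\label{sec:counter}
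We finish by showing that no lower bound on the girth makes case 3 redundant.
Figure~\ref{fig:counter} shows the first graph of the family.

\begin{figure}[ht]
	\centering
	\begin{tikzpicture}[v/.style={circle,draw,minimum size=22pt,inner sep=0pt},
		e/.style={->,>=stealth,thick}]
		\node[v,label=above:{$m$}] (c0) at (180:1.4) {$c_0$};
		\node[v] (c1) at (108:1.4) {$c_1$};
		\node[v,label=right:{$y_0$}] (c2) at (36:1.4) {$c_2$};
		\node[v] (c3) at (-36:1.4) {$c_3$};
		\node[v,label=left:{$p$}] (c4) at (-108:1.4) {$c_4$};
		\node[v] (b1) at (-3.1,0) {$b_1$};
		\node[v,label=left:{$x_0$}] (b2) at (-4.8,0) {$b_2$};
		\draw[e] (c0) -- (c1);
		\draw[e] (c1) -- (c2);
		\draw[e] (c2) -- (c3);
		\draw[e] (c3) -- (c4);
		\draw[e] (c4) -- (c0);
		\draw[e] (c0) -- (b1);
		\draw[e] (b1) -- (b2);
	\end{tikzpicture}
	\caption{The case $k=2$. Player~$y$ wins by walking to $c_4$, which is not
	on the shortest path to $x$.}\label{fig:counter}
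\end{figure}

\begin{prop}\label{prop:counter}
For $k \geq 2$, let $G$ consist of a directed cycle
$c_0 \to c_1 \to \cdots \to c_{2k} \to c_0$ and a directed path
$c_0 \to b_1 \to \cdots \to b_k$. Then $G$ has girth $2k+1$ and no unbalanced
cycle. From $(x_0,y_0)=(b_k,c_k)$, player~$y$ wins for every
$\delta \in \left]0;1\right[$, although neither case 1 nor case 2 of
Corollary~\ref{cor:list} holds.
\end{prop}
\begin{proof}
The only cycle of $G$ is directed and has length $2k+1$. The unique shortest path
between the players is
\[
	b_k \leftarrow \cdots \leftarrow b_1 \leftarrow c_0 \to c_1 \to \cdots \to c_k .
\]
It has even length and contains no parent of its midpoint $c_0$, so cases 1 and 2
fail. But $b_k$ hangs from $c_0$, whose parent $c_{2k}$ satisfies
$d(c_k,c_{2k})=k=d(b_k,c_0)$. By Theorem~\ref{thm:main}, $y$ wins.
\end{proof}

The step of~\cite[Appendix~B]{AOR24} that fails on these graphs is the case where
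the midpoint $m$ is a cut vertex, which is referred back to the proof for trees.
In a tree, the only neighbor of $m$ that $y$ can reach within $d(y_0,m)$ steps is
the one on the path between the players. An odd cycle can supply a second one.

\end{document}
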